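# Cutoff for Randomly Coloring Graphs of Girth at Least Five, for Large $k$ with $(1+\delta)\Delta\le k\le n^{o(1)}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We sharpen the $O(n\log n)$ bound on the mixing time of Glauber dynamics for proper $k$-colorings to a bound with the best possible leading constant.

Let $G$ have $n$ vertices, maximum degree $\Delta$ and girth $\ge5$. Let $k\ge(1+\delta)\Delta$, with $k$ large in terms of $\delta$ and $\epsilon$. We prove that the mixing time is at most
$$(1+\epsilon)\frac{k}{2(k-\Delta)}\,n\ln n+O(n\ln k).$$
Some bipartite graphs attain this leading coefficient, up to $\epsilon$. We also prove that convergence takes place within a window of $O(n\ln k)$ steps, and that the chain has cutoff when $k=n^{o(1)}$.

The girth assumption can be weakened: it suffices that any two vertices have at most $k^{1-\delta}$ common neighbors.

**Keywords.** Glauber dynamics, graph coloring, cutoff, local uniformity, posterior analysis.

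## 1. INTRODUCTION

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$. A step of the heat-bath Glauber dynamics picks a uniformly random vertex and gives it a uniformly random color from $[k]$ that none of its neighbors has. For $k\ge\Delta+2$, the chain converges to the uniform distribution on proper colorings. We write $t_{\rm mix}(\eta)$ for the number of steps needed, from the worst proper coloring, to come within total variation distance $\eta$ of this distribution. A sequence of chains has *cutoff* if $t_{\rm mix}(\eta)/t_{\rm mix}(1-\eta)\to1$ for every $\eta\in(0,1)$.

Jerrum [12] proved $O(n\log n)$ mixing for $k\ge(2+\delta)\Delta$. Dyer and Frieze [5] and Molloy [15] used fewer colors on graphs of large girth and degree, by showing that the coloring becomes "locally uniform" after a burn-in period. Hayes [8] reduced the girth to a constant. For $\Delta=\Omega(\log n)$, he proved $O(n\log n)$ mixing when $k/\Delta$ exceeds $1.763\ldots$ at girth five, or $1.489\ldots$ at girth six. Later coupling arguments allowed large constant degree [6], and $(1+\delta)\Delta$ colors at larger girth [10, 11].

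Recent work has largely settled how many colors are needed. For large $\Delta$ and $k\ge(1+\delta)\Delta$, Chen and Liu [3] proved a spectral gap of $\Omega(\delta/n)$ at girth five. In the same range, Boban et al. [2] proved the mixing bound $C_\delta\,n\log n$ for all graphs. Mizgerd [14] proved polynomial mixing for all graphs with $k\ge\Delta+2$, and gave bipartite examples with relaxation time $\Omega(kn/(k-\Delta))$.

These results do not identify the leading constant, and they do not give cutoff. For colorings, Lubetzky and Sly [13] proved cutoff on lattices when the number of colors is at least quadratic in the degree. Their method needs subexponential growth, which graphs of large girth often lack.

### Main Contributions

We determine the worst-case leading constant, and prove cutoff, without any restriction on the growth of $G$. Call the pair $(G,k)$ *$\delta$-admissible* if $k\ge(1+\delta)\Delta$ and any two vertices of $G$ have at most $k^{1-\delta}$ common neighbors. The second condition always holds at girth $\ge5$.

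**THEOREM 1.** *For all $\delta,\epsilon\in(0,1)$ there exists $C$ such that, if $(G,k)$ is $\delta$-admissible and $k\ge C$, then for every $\eta\in(0,1)$,*
$$t_{\rm mix}(\eta)\le(1+\epsilon)\frac{k}{2(k-\Delta)}\,n\ln n+Cn\ln\frac k\eta .$$
*Moreover, the relaxation time is at most $(1+\epsilon)kn/(k-\Delta)$.*

**THEOREM 2.** *For every $\delta\in(0,1)$ there exists $C$ such that, if $(G,k)$ is $\delta$-admissible and $k\ge C$, then for every $\eta\in(0,1/2)$,*
$$t_{\rm mix}(\eta)-t_{\rm mix}(1-\eta)\le Cn\ln\frac k\eta,\qquad t_{\rm mix}(1-\eta)\ge\frac12n\ln n-Cn\ln\frac k\eta .$$
*Hence every sequence of such pairs with $n\to\infty$ and $k=n^{o(1)}$ has cutoff. For bounded $k$ the window is $O(n)$.*

The constants in Theorem 1 cannot be lowered.

**THEOREM 3.** *For all $\delta,\epsilon\in(0,1)$ there exists $C$ such that the following hold whenever $\Delta\ge1$ and $k\ge\max\{C,(1+\delta)\Delta\}$.*

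1. *If $G$ is bipartite and $\Delta$-regular, and $(G,k)$ is $\delta$-admissible, then the relaxation time is at least $(1-\epsilon)kn/(k-\Delta)$.*
2. *For infinitely many $n$, some (disconnected) $\Delta$-regular graph of girth $\ge6$ satisfies, for every $\eta\in(0,1/2)$,*
$$t_{\rm mix}(1-\eta)\ge(1-\epsilon)\frac{k}{2(k-\Delta)}\,n\ln n-Cn\ln\frac k\eta .$$

Theorem 1 recovers both mixing theorems of [8] for bounded-girth graphs. Indeed, $\ln k=O(\ln n)$ when $k\le3\Delta$, and Jerrum's bound covers larger $k$. An improper initial coloring becomes proper once every vertex has been recolored.

Our gain over [2, 3, 14] is in the precision of the conclusion. The results of [2, 14] apply to more graphs, and [14] to fewer colors. When $k$ is a fixed power of $n$, our error term has the same order as the main term, and we do not prove cutoff.

### Overview

We show that the chain forgets its own past randomness at the optimal rate, even far from equilibrium. Pedrotti and Salez [16] showed that variance estimates of this kind, for the law started at a point, yield cutoff. Our deduction in Section 3 is an elementary relative of their criterion. The main work is the variance estimate itself.

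As in the method of Bakry and Émery [1], we follow the gradient of a test function along the dynamics. We derive an exact linear recurrence for this gradient. The recurrence contracts wherever the recent history is locally uniform, and the exceptional places are rare enough to be absorbed even at constant degree.

One term of the recurrence is handled by the posterior analysis of Hayes [8]: we hide the colors of one vertex and condition on everything else. Our local uniformity lemma is a variant of those in [8, 9, 11, 15], proved here for admissible pairs. Its proof borrows the square-root potential of Chen, Liu, Mani and Moitra [4].

### Organization of the Paper

Section 2 fixes notation and states the main lemmas. Section 3 derives Theorems 1 and 2 from them. Section 4 proves local uniformity, and Section 5 proves the remaining lemmas. Section 6 proves Theorem 3. Section 7 treats random graphs.

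### The Big Picture

The following heuristic is not used in the proofs. Measure time in units of $n$ steps. If a vertex $u$ favors some color by a small amount $z_u$, then each neighbor disfavors it by about $z_u/k$. Thus $\dot z_v\approx-z_v-\frac1k\sum_{u\sim v}z_u$. The slowest mode decays at rate at least $1-\Delta/k$, with equality for regular bipartite graphs. A bias at $n$ vertices becomes invisible when it falls to $n^{-1/2}$. This takes time $\frac{k}{2(k-\Delta)}\ln n$.

## 2. MAIN TECHNICAL LEMMAS

**NOTATION 4.** Fix constants $\delta,a\in(0,1)$ and $\gamma\in(0,1-a)$. We assume that $\Delta\le ak$, that any two vertices have at most $D:=k^{1-\delta}$ common neighbors, and that $k$ is sufficiently large. Put
$$\beta:=1-\gamma,\qquad \alpha:=(a+\beta)/2,\qquad \Lambda:=a/(1-a),$$
so that $a<\alpha<\beta$. Constants, including $C$, may change from line to line. They depend only on the fixed parameters, never on $G$, $k$ or the initial coloring. The symbol $o(1)$ refers to $k\to\infty$.

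An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-k^{c_0})$, for a constant $c_0>0$. We may intersect $k^{O(1)}$ such events. If an event holds w.o.p. at each time in an interval of bounded length, then w.o.p. it fails only on a set of times of measure $o(1)$, by Fubini's theorem and Markov's inequality.

**NOTATION 5.** Let $\Gamma(v)$ be the neighbor set of $v$, and $\pi$ the uniform distribution on proper colorings. For a coloring $x$, let $L_v=[k]\setminus x(\Gamma(v))$ and $A_v=|L_v|\ge(1-a)k$. Define
$$q_v(c)=\frac{\mathbf 1[c\in L_v]}{A_v},\qquad \lambda_v(c)=\sum_{u\in\Gamma(v)}q_u(c),\qquad \lambda^\circ_v(c)=\sum_{u\in\Gamma(v)}\frac{\mathbf 1[c\notin x(\Gamma(u)\setminus\{v\})]}{A_u}.$$
Then $\lambda_v(c)=\mathbf 1[x(v)\ne c]\,\lambda_v^\circ(c)\le\Lambda$. We write $x^{v\to c}$ for $x$ with $v$ recolored $c$, and $\Pi_vh(x)=\sum_cq_v(c)h(x^{v\to c})$.

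**DEFINITION 6.** In the *continuous-time dynamics* $(X_t)$, each vertex has a rate-one Poisson clock and is recolored whenever it rings. The initial state is an arbitrary fixed proper coloring. The generator is $\mathcal L=\sum_v(\Pi_v-I)$, and $P_t=e^{t\mathcal L}$. The *schedule* is the collection of all ring times. Quantities such as $q_v(c,t)$ are evaluated at $X_{t-}$.

Let $N_u(s,t)$ count the rings of $u$ in $(s,t)$, and let $s_u=s_u(t)$ be its last ring before $t$ ($-\infty$ if there is none). Let $\mathrm E^{u,s}$ denote expectation given the history before $s$ and given that $u$ rings at time $s$. The new color of $u$ is still random under $\mathrm E^{u,s}$.

We will often use the compensation formula for Poisson processes. For any nonnegative or integrable functional $Y(s)$ of the trajectory,
$$\int_0^T\mathrm E\big[\mathrm E^{u,s}Y(s)\big]\,ds=\mathrm E\sum_{\text{rings }s\le T\text{ of }u}Y(s).\tag{1}$$

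Our first lemma is the local uniformity property. It is proved in Section 4.

**LEMMA 7.** *Fix $\epsilon>0$. For every $t\ge2\ln k$, vertex $v$ and color $c$, w.o.p. $\big|\lambda_v^\circ(c,t)-|\Gamma(v)|/k\big|\le\epsilon$.*

**DEFINITION 8.** Fix $T>0$. A *field* $F$ assigns to each $(u,t)\in V\times[0,T]$ a real function $F(u,t,\cdot)$ on $L_u(t)$, determined by the history before $t$. We extend it by zero to the other colors. Put
$$|F(u,t)|^2=\sum_cq_u(c,t)F(u,t,c)^2,\qquad \|F\|_\theta^2=\int_0^Te^{2\theta t}\sum_u\mathrm E|F(u,t)|^2\,dt,$$
and $\|F\|=\|F\|_{-\gamma}$. For a function $g$ on proper colorings, let $h_t=P_{T-t}g$. The *gradient* of $g$ is the field
$$\Phi(u,t,c)=h_t(X_{t-}^{u\to c})-\Pi_uh_t(X_{t-}).$$

The process $h_t(X_t)$ is a martingale. Computing its quadratic variation gives
$$\operatorname{Var}h_s(X_s)=\int_0^s\sum_u\mathrm E\Big[|\Phi(u,t)|^2+\Phi(u,t,X_{t-}(u))^2\Big]dt.\tag{2}$$
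The second term in the bracket is at most $k$ times the first, because $X_{t-}(u)\in L_u(t)$.

**DEFINITION 9.** For $s<t$, let
$$R_{u,c}(s,t)=\prod_{(w,r)}\frac{\mathbf 1[X_r(w)\ne c]}{1-q_w(c,r)},$$
where the product is over the rings $r\in(s,t)$ of the vertices $w\in\Gamma(u)$. Given the schedule, this is a mean-one martingale in $t$.

Fix a constant $H\ge2$. The pair $(v,t)$ is *good* if $t\ge H$ and, for every color $c$:

- **(G1)** $\lambda_u(c,t)\le\alpha$ for all $u\in\Gamma(v)$.
- **(G2)** $\displaystyle\sum_{u\in\Gamma(v):\,s_u\ge t-H}e^{\gamma(t-s_u)}q_u(c,s_u)R_{u,c}(s_u,t)\le\alpha/\beta$.
- **(G3)** $\displaystyle\sum_{(w,r)}\mathbf 1[c\notin X_{r-}(\Gamma(w)\setminus\{v\})]/A_w(r)\le\alpha H$, where the sum is over the rings $r\in[t-H,t)$ of the vertices $w\in\Gamma(v)$.

Otherwise $(v,t)$ is *bad*.

**LEMMA 10.** *For every constant $H\ge2$, every $t\ge3\ln k$ and every $v$, w.o.p. $(v,t)$ is good.*

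The proof is in Section 5.1. The next lemma is the recurrence for the gradient. Let $M_{uu}=1$, let $M_{uv}=1/k$ for adjacent $u,v$, and let $M_{uv}=0$ otherwise.

**LEMMA 11.** *There are constants $H\ge2$ and $\rho<1$, and a linear operator $\mathcal B$ on fields, with the following properties. For $s>T-H$ we have $\mathcal BF(u,s)=0$. For $s\le T-H$ we have $\mathcal BF(u,s)=\int_s^{s+H}\mathcal B_tF(u,s)\,dt$, and:*

1. *Every gradient satisfies $\Phi(u,s)=\mathcal B\Phi(u,s)$.*
2. *For $p\in\{3/2,2\}$,*
$$|\mathcal B_tF(u,s)|^p\le Ck^{2-p}\,\mathrm E^{u,s}\Big[2^{-N_u(s,t)}\sum_vM_{uv}|F(v,t)|^p\Big].$$
3. *If $F$ vanishes at bad pairs, then $\|\mathcal BF\|\le\rho\|F\|$.*

The proof is in Section 5.2. Lemmas 10 and 11 yield our main estimate, proved in Section 5.3.

**THEOREM 12.** *For every $T$, $g$ and initial proper coloring,*
$$\int_0^Te^{2\gamma(T-t)}\sum_u\mathrm E|\Phi(u,t)|^2\,dt\le k^C\operatorname{Var}g(X_T).$$

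## 3. PROOF OF THEOREMS 1 AND 2

Let $a$ be the least positive multiple of $\epsilon\delta/8$ that is at least $\Delta/k$, and let $\gamma=(1-\epsilon/4)(1-a)$. (For Theorem 2, take $\epsilon=1/2$.) Since $1-\Delta/k\ge\delta/2$, we have $\gamma\ge(1-\Delta/k)/(1+\epsilon)$. Only finitely many pairs $(a,\gamma)$ arise, so all constants depend only on $\delta$ and $\epsilon$.

Let $d_x(t)$ be the total variation distance to $\pi$ at continuous time $t$, starting from $x$. Let $d_x^*(m)$ be the distance after $m$ discrete steps.

**Relaxation time.** By (2) and Theorem 12,
$$\operatorname{Var}P_rg(X_s)\le k^Ce^{-2\gamma r}\operatorname{Var}g(X_{s+r}).\tag{3}$$
Letting $s\to\infty$ gives the same inequality under $\pi$. Taking $g$ to be an eigenfunction and letting $r\to\infty$ shows that $-\mathcal L$ has spectral gap at least $\gamma$. The discrete transition matrix is $Q=I+\mathcal L/n$, an average of orthogonal projections. So its relaxation time is at most $n/\gamma$.

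**Distance to equilibrium.** Let $0\le g\le1$ and $T\ge1$. For every $t\in(0,T)$,
$$\Big|\frac d{dT}P_Tg(x)\Big|=|\mathrm E\,\mathcal Lh_t(X_t)|=\Big|\sum_u\mathrm E\,\Phi(u,t,X_{t-}(u))\Big|\le\Big(nk\sum_u\mathrm E|\Phi(u,t)|^2\Big)^{1/2}.$$
Average over $t\in(0,1)$, apply Theorem 12, and integrate from $T$ to $\infty$. This gives
$$d_x(T)\le k^C\sqrt n\,e^{-\gamma T}.\tag{4}$$

Next let $\nu$ be the pointwise minimum of $\pi$ and the law of $X_s$. Its mass is $1-d_x(s)$. By (3), the function $P_rg$ is within $k^Ce^{-\gamma r}$ in $L^2(\nu)$ of each of the constants $P_{s+r}g(x)$ and $\pi(g)$. The triangle inequality gives
$$d_x(s+r)\sqrt{1-d_x(s)}\le k^Ce^{-\gamma r}.\tag{5}$$

To return to discrete time we use the following comparison.

**OBSERVATION 13.** *For integers $m,j\ge0$,*
$$1-d_x(m/n)\ge\tfrac12\big(1-d_x^*(m)\big),\qquad d_x^*(m+j)\le3\sqrt k\,\big(d_x(m/n)+e^{-\gamma j/n}\big).$$

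**PROOF.** The first inequality holds because $d_x^*$ is nonincreasing, and a Poisson variable of mean $m$ is at least $m$ with probability at least $1/2$.

For the second, write $Q=k^{-1}I+(1-k^{-1})Q'$. The matrix $Q'$ is stochastic, since $Q(x,x)\ge1/k$. Then $Q^m$ and $P_{m/n}$ are mixtures of the powers of $Q'$, with binomial and Poisson weights respectively. For $m\ge1$, the ratio of the $i$th weights is
$$\frac{\Pr(\mathrm{Poisson}(m/k)=m-i)}{\Pr(\mathrm{Poisson}(m)=m)}\le\sqrt{k/m}\cdot e\sqrt m\le3\sqrt k .$$
So $Q^m(x,\cdot)$ is the sum of a measure bounded by $3\sqrt k\,\pi$ and a measure of mass at most $3\sqrt k\,d_x(m/n)$. Apply the spectral gap to the first of these for $j$ further steps. $\square$

Theorem 1 follows from (4) and Observation 13, with $m=\frac n{2\gamma}\ln n+O(n\ln(k/\eta))$ and $j=O(n\ln(k/\eta))$.

For Theorem 2, suppose $d_x^*(m)\le1-\eta$. Then $1-d_x(m/n)\ge\eta/2$. By (5),
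$$d_x(t)\le\eta/(6\sqrt k)\qquad\text{for all }t\ge m/n+C\ln(k/\eta).\tag{6}$$
Observation 13 now gives the bound on the window.

**The lower bound.** Let $f$ be 1-Lipschitz for Hamming distance. Couple two copies of the dynamics maximally at each ring, as in [12]. If they disagree on a set $Z$, then a ring at $v$ produces a disagreement with probability at most $|\Gamma(v)\cap Z|/((1-a)k)$. Hence $P_rf$ is $e^{\Lambda r}$-Lipschitz.

Choose $r=O(\ln k)$ so that the factor in (3) is at most $1/2$. The martingale $P_{T-t}f(X_t)$ gains variance at most $nre^{2\Lambda r}$ during its last $r$ time units. By (3), it gains at most half of its total variance before then. Thus $\operatorname{Var}f(X_T)\le k^Cn$. Letting $T\to\infty$ gives the same bound under $\pi$.

The function $\phi(x)=\mathbf 1[x(v)=c]-1/k$ satisfies $\langle\phi,-\mathcal L\phi\rangle_\pi\le\langle\phi,\phi\rangle_\pi$. Jensen's inequality for its spectral measure gives $\langle\phi,P_t\phi\rangle_\pi\ge e^{-t}\langle\phi,\phi\rangle_\pi$. Sum over $v$ and $c$. We find that for some $x$, the function $f(y)=|\{v:y(v)=x(v)\}|$ satisfies
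$$P_tf(x)-\pi(f)\ge(1-1/k)\,ne^{-t}.$$
By Chebyshev's inequality, $\max_xd_x(t)>1/2$ whenever $0\le t\le\frac12\ln n-C\ln k$. Comparing with (6) completes the proof of Theorem 2. $\square$

## 4. ESTABLISHING LOCAL UNIFORMITY

In this section we prove Lemma 7. We first analyze a deterministic recurrence, and then show that the dynamics follows it. In this section, the constants in $O(\cdot)$ depend only on $a$.

We need the jump-process form of Freedman's inequality [7].

**PROPOSITION 14 (Freedman).** *Let $Y$ be a compensated jump martingale with $Y_0=0$. If its upward jumps are at most $J$, and its predictable quadratic variation $\langle Y\rangle_t$ is at most $U$, then $\Pr(Y_t\ge y)\le\exp(-y^2/(2U+2Jy))$ for $y>0$.*

As in discrete time, this holds because $\exp\big(\theta Y-J^{-2}(e^{\theta J}-1-\theta J)\langle Y\rangle\big)$ is a supermartingale for $\theta>0$.

Let $n_u(c)$ be the number of neighbors of $u$ with color $c$. Let $n_u^z(c)$ be the same count with the neighbor $z$ omitted.

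**OBSERVATION 15.** *At any given time $t\ge\ln k$, for every $z$ and $c$, w.o.p.*
$$\text{(L1)}\ \ n_z(c)\le\sqrt k,\qquad\qquad\text{(L2)}\ \ \sum_{u\in\Gamma(z)}n_u^z(c)\le\frac{5k}{1-a}.$$

**PROOF.** Each vertex independently has no ring by time $t$ with probability at most $1/k$. Given the schedule, expose the colors in time order. A vertex takes color $c$ at its last ring with conditional probability at most $1/((1-a)k)$. So the set of vertices colored $c$ is stochastically dominated by a set containing each vertex independently with probability $2/((1-a)k)$. Both claims follow from Bernstein's inequality. In (L2), a vertex $w\ne z$ has weight $|\Gamma(w)\cap\Gamma(z)|\le D$, and the weights total at most $k^2$. $\square$

### 4.1 A Deterministic Recurrence

We will choose constants $J$ (a multiple of 4) and $T_0$ below. Shift time so that the time in Lemma 7 becomes $T_0$. Time $0$ is then at least $\ln k$ after the start. Let $x=X_0$; the counts $n_u(c)$ and $n_u^z(c)$ now refer to $x$. W.o.p., $x$ satisfies (L2) for all colors and all $z$ within distance $J$ of $v$. We assume that it does.

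Put $\vartheta_t=1-e^{-t}$, with the convention $0^0=1$. Define
$$\sigma_z(c,t)=\sum_{u\in\Gamma(z)}\frac{\vartheta_t^{\,n_u^z(c)}e^{-\bar S_u(c,t)}}{B_u(t)},\qquad \bar S_u(c,t)=\int_0^te^{-(t-r)}\sigma_u(c,r)\,dr,$$
$$B_u(t)=\max\Big\{(1-a)k,\ \sum_c\vartheta_t^{\,n_u(c)}e^{-\bar S_u(c,t)}\Big\}.$$
This is a Lipschitz differential equation for $\bar S$. It has a unique solution, and $0\le\sigma,\bar S\le\Lambda$. We claim that, for suitable $J$ and $T_0$,
$$\big|\sigma_v(c,T_0)-|\Gamma(v)|/k\big|\le\epsilon/2.\tag{7}$$

Write $\operatorname{avg}$ for the average over $[k]$. Since $n_u^z(c)=n_u(c)$ for all but one color, $\operatorname{avg}\sigma_z\le a+o(1)$. By Jensen's inequality, $\operatorname{avg}e^{-\bar S_u}\ge e^{-a}-o(1)>1-a$. Also $1-\vartheta_t^{\,m}\le me^{-t}$, so $B_u(t)=\sum_ce^{-\bar S_u(c,t)}-O(ke^{-t})$.

Let $y_u(c,t)=e^{-\bar S_u(c,t)}/\operatorname{avg}e^{-\bar S_u(\cdot,t)}$. For $z$ within distance $J$ of $v$, (L2) now gives
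$$\sigma_z(c,t)=\frac1k\sum_{u\in\Gamma(z)}y_u(c,t)+O(e^{-t}).\tag{8}$$

Let $\mathcal Y_j$ be the closed convex hull of the constant function $1$ and the functions $y_u(\cdot,t)$ with $\operatorname{dist}(u,v)\le j$ and $2^{-j}T_0\le t\le T_0$. Its members have average $1$ and take values in $[e^{-\Lambda},e^\Lambda]$. Define
$$\Psi(y)=e^{-ay}/\operatorname{avg}e^{-ay},\qquad\zeta_0=\exp(-2^{-J}T_0).$$

Substitute (8) into the integral for $\bar S_z(c,t)$, and discard the times $r<t/2$. The functions $y_u(\cdot,r)$ appear with total weight at most $a$, and adding a constant to $\bar S_z$ does not change $y_z$. Hence, for $j<J$, every generator of $\mathcal Y_j$ is within $O(\zeta_0)$ in the supremum norm of $\Psi(y)$ for some $y\in\mathcal Y_{j+1}$.

We now use twice the elementary inequality
$$a^2y\,e^{a(1-y)}\le ae^{a-1}\le a\qquad(y\ge0).\tag{9}$$

*Most colors become uniform.* Let $\theta(y)=\arccos(\operatorname{avg}\sqrt y)$. This is the distance from $\sqrt y$ to $1$ on the unit sphere of $L^2([k],\operatorname{avg})$. Move $\sqrt y$ along the geodesic from $1$, and let $\tilde y=\Psi(y)$. Then $\dot{\tilde y}=-a\tilde y\,(\dot y-\operatorname{avg}\tilde y\dot y)$, and $\tilde y\le e^{a(1-y)}$ by Jensen's inequality. By (9),
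$$\operatorname{avg}(\dot{\tilde y}^2/\tilde y)\le a^2\operatorname{avg}(\tilde y\dot y^2)\le a\operatorname{avg}(\dot y^2/y).$$
The two ends of this chain, apart from the factor $a$, are four times the squared speeds of $\sqrt{\tilde y}$ and $\sqrt y$. So $\theta(\Psi(y))\le\sqrt a\,\theta(y)$.

The sublevel sets of $\theta$ are convex. Therefore $\max_{\mathcal Y_j}\theta\le\sqrt a\max_{\mathcal Y_{j+1}}\theta+O(\zeta_0)$. Put $\zeta=a^{J/4}+\zeta_0$. For $j\le J/2$ and $y\in\mathcal Y_j$, it follows that $\operatorname{avg}|y-1|\le2\theta(y)=O(\zeta)$. Consequently
$$\Psi(y)(c)=\varphi(y(c))+O(\zeta),\qquad\text{where }\varphi(y)=e^{a(1-y)}.$$

*Every color becomes uniform.* Let $m_j\le1\le m_j'$ be the least and greatest values taken by members of $\mathcal Y_j$. For $j<J/2$,
$$m_j'\le\varphi(m_{j+1})+O(\zeta),\qquad m_j\ge\varphi(m_{j+1}')-O(\zeta).$$
By (9), $0<(\varphi\circ\varphi)'\le a$. Also $\varphi(1)=1$. So $m_j'-1\le a(m_{j+2}'-1)+O(\zeta)$ for $j+2\le J/2$, and likewise for $1-m_j$. Iterating shows that $m_1$ and $m_1'$ are both $1+O(\zeta)$. Choose $J$ large and then $T_0$ large. Now (8) gives (7).

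### 4.2 Proof of Lemma 7

Let $S_u(c,t)=\int_0^te^{-(t-r)}\lambda_u(c,r)\,dr\in[0,\Lambda]$. Fix $t\le T_0$, a vertex $u$ and a color $c$. Let $\Gamma'$ be either $\Gamma(u)$ or $\Gamma(u)\setminus\{z\}$. Let $m=m(s)$ count the vertices of $\Gamma'$ colored $c$ at time $s$. With $e_s=e^{-(t-s)}$, put
$$Y_s=(1-e_s)^{m(s)}\exp\Big(\int_0^se_r\lambda_u(c,r)\,dr\Big).$$
Then $Y_0=\vartheta_t^{\,m(0)}$ and $Y_t=\mathbf 1[m(t)=0]\,e^{S_u(c,t)}$. Apart from the bounded exponential factor, the drift of $Y$ is
$$e_s(1-e_s)^m\Big(\lambda_u(c,s)-\sum_{w\in\Gamma':\,X_s(w)\ne c}q_w(c,s)\Big)-e_s(1-e_s)^{m-1}\sum_{w\in\Gamma':\,X_s(w)=c}q_w(c,s).$$
This is $O(1/k)$, because $me_s(1-e_s)^{m-1}\le1$. For the same reason, the sum over all transitions of the rate times the absolute jump of $Y$ is $O(1)$.

Consider a sum of these processes with $O(1)$ deterministic weights, taken either over $c\in[k]$ with $\Gamma'=\Gamma(u)$, or over $u\in\Gamma(z)$ with $\Gamma'=\Gamma(u)\setminus\{z\}$. One recoloring changes at most two terms in the first case, and at most $D$ in the second. So the sum has jumps $O(D)$, total drift $O(T_0)$, and predictable variation $O(DkT_0)$. By Proposition 14, for any constant $\epsilon_1\in(0,1)$, w.o.p.
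$$\Big|\sum_ce^{-\bar S_u(c,t)}\Big(\mathbf 1[c\in L_u(t)]e^{S_u(c,t)}-\vartheta_t^{\,n_u(c)}\Big)\Big|\le\epsilon_1k,\tag{10}$$
$$\Big|\sum_{u\in\Gamma(z)}\frac{e^{-\bar S_u(c,t)}}{B_u(t)}\Big(\mathbf 1[c\notin X_t(\Gamma(u)\setminus\{z\})]e^{S_u(c,t)}-\vartheta_t^{\,n_u^z(c)}\Big)\Big|\le\epsilon_1.\tag{11}$$

Let $J'$ be another constant. Call a time *regular* if (10), (11) and (L1) hold at that time, for all colors and all vertices within distance $J'+1$ of $v$. W.o.p., $T_0$ is regular and the irregular times in $[0,T_0]$ have measure at most $\epsilon_1$. Assume this, and define
$$\operatorname{err}_j(t)=\max_{\operatorname{dist}(z,v)\le j,\ c}|\lambda_z^\circ(c,t)-\sigma_z(c,t)|\le\Lambda,\qquad I_j(t)=\epsilon_1+\int_0^t\operatorname{err}_j(r)\,dr.$$

Let $j\le J'$, and let $z$ be within distance $j$ of $v$. For $u\in\Gamma(z)$,
$$|S_u(c,t)-\bar S_u(c,t)|\le I_{j+1}(t)+\Lambda\int_0^t\mathbf 1[X_r(u)=c]\,dr.$$
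Summed over $c$, the last term is at most $\Lambda T_0$. Summed over $u\in\Gamma(z)$, it is at most $\Lambda(T_0\sqrt k+\epsilon_1k)$, by (L1).

So at a regular time $t$, (10) gives $A_u(t)=B_u(t)+O(kI_{j+1}(t))$. The maximum in the definition of $B_u$ does no harm, as $A_u\ge(1-a)k$. Then (11) gives $\operatorname{err}_j(t)\le C_0I_{j+1}(t)$, where $C_0$ depends only on $a$. Hence
$$I_j(t)\le(1+\Lambda)\epsilon_1+C_0\int_0^tI_{j+1}(r)\,dr.$$
Iterating for $j=1,\dots,J'$ yields
$$I_1(T_0)\le(1+\Lambda)\epsilon_1e^{C_0T_0}+(1+\Lambda T_0)\frac{(C_0T_0)^{J'}}{J'!}.$$
For large $J'$ and small $\epsilon_1$, we get $\operatorname{err}_0(T_0)\le C_0I_1(T_0)\le\epsilon/2$. With (7), this proves the lemma. $\square$

## 5. TECHNICAL LEMMAS

### 5.1 Proof of Lemma 10

Apply Lemma 7 with $\epsilon=(\alpha-a)/2$. It gives (G1) directly. It also shows that, w.o.p., $\lambda_v^\circ(c,r)\le a+\epsilon$ for all $r\in[t-H,t]$ outside a set of measure $o(1)$.

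The sum in (G3) has compensator $\int_{t-H}^t\lambda_v^\circ(c,r)\,dr\le(a+\epsilon)H+o(1)$. Its jumps and predictable variation are $O(1/k)$. So (G3) follows from Proposition 14.

For (G2), let $r\in[t-H,t]$ and $u\in\Gamma(v)$. If $u$ has rung in $[t-H,r]$, most recently at time $s$, put
$$Y_u(r)=e^{-\beta(t-s)}e^{r-s}q_u(c,s)R_{u,c}(s,r+).$$
Otherwise put $Y_u(r)=0$. The sum in (G2) is almost surely $\sum_uY_u(t)$.

Between rings, $Y_u$ grows at exponential rate 1. At rate 1, it is replaced by $e^{-\beta(t-r)}q_u(c,r)$. At rings in $\Gamma(u)$, it is multiplied by a factor of mean 1. Therefore $\sum_uY_u$ has total compensator
$$\int_{t-H}^te^{-\beta(t-r)}\lambda_v(c,r)\,dr\le(a+\epsilon)/\beta+o(1).$$

Stop the process if some set $\Gamma(u)$ with $u\in\Gamma(v)$ has had more than $Hk$ rings since $t-H$. W.o.p. this does not happen. Until then $Y_u=O(1/k)$, so upward jumps of the sum are $O(1/k)$.

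Let $m_w=|\Gamma(w)\cap\Gamma(v)|$. A ring at $w$ changes the terms with $u\in\Gamma(w)$ by a total of $O(m_w/k^2)$, unless $w$ takes color $c$. That has probability $O(1/k)$, and changes them by $O(m_w/k)$. Since $\sum_wm_w^2\le(D+1)k^2$, the predictable variation is $O(D/k)$. Proposition 14 gives (G2) w.o.p. $\square$

### 5.2 Proof of Lemma 11

Fix $u$, a time $s\le T-H$, and the history before $s$. Write $L=L_u(s)$. Let $\chi$ be the color chosen by $u$ at time $s$, and let $s'$ be its next ring. For $t\in(s,s+H]$, put $\tau=t-s$. Let $\mathcal H_t$ be the record of all rings and colors during $(s,t)$ at the vertices other than $u$.

We use three laws for this record. In each of them, $u$ is removed from the graph.

- Under $\mu^\circ$, nothing else changes.
- Under $\mu^b$, where $b\in L$, the neighbors of $u$ may not take color $b$.
- Under $\mu^{bc}$, where $b\ne c\in L$, they may take neither $b$ nor $c$.

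Under $\mathrm E^{u,s}$, the event $\{\chi=b,\ s'>t\}$ has probability $e^{-\tau}/|L|$. Given this event, $\mathcal H_t$ has law $\mu^b$. The density of $\mu^{bc}$ with respect to $\mu^b$ is $R_c^b$, the value of $R_{u,c}(s,t)$ when $u$ holds color $b$ throughout.

These products are all at most $R_u^*(s):=\exp\big(2N/((1-a)k)\big)$, where $N$ counts the rings in $\Gamma(u)$ during $(s,s+H]$. This variable depends only on the future schedule, and each of its moments is $O(1)$.

**The recurrence.** Write $\Phi_t(v,c;x)=h_t(x^{v\to c})-\Pi_vh_t(x)$, and
$$U_c(t,x)=\sum_{v\in\Gamma(u):\,c\in L_v(x)}\frac{\Phi_t(v,c;x)}{A_v(x)-1}.$$
Removing $c$ from the list of $v$ lowers $\Pi_vh_t(x)$ by exactly the $v$th term of this sum.

Let $y$ be a proper coloring of $V\setminus\{u\}$ in which $b$ and $c$ are both available at $u$. Put $\psi_t(y)=h_t(y^{u\to c})-h_t(y^{u\to b})$. Subtract the equations $\partial_th_t+\mathcal Lh_t=0$ at these two colorings. The terms $\Pi_uh_t$ cancel, and we obtain
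$$\partial_t\psi_t+\mathcal L^{bc}\psi_t-\psi_t=U_c(t,y^{u\to b})-U_b(t,y^{u\to c}),$$
where $\mathcal L^{bc}$ is the generator of $\mu^{bc}$. If $(y_r)$ is the process with law $\mu^{bc}$, it follows that
$$\psi_s(y_s)=e^{-\tau}\mathrm E\,\psi_t(y_t)-\int_s^te^{-(r-s)}\mathrm E\big[U_c(r,y_r^{u\to b})-U_b(r,y_r^{u\to c})\big]dr.\tag{12}$$

Average (12) over $\tau\in[H-1,H]$, and over $b\in L$, with $b=c$ contributing zero. The left side becomes $\Phi(u,s,c)$. To describe the right side, let $\kappa(\tau)=\min\{1,H-\tau\}$, and for any field $F$ put
$$Z_c=\kappa(\tau)\mathbf 1[s'>t]\,R_{u,c}(s,t)\sum_{v\in\Gamma(u)}\frac{F(v,t,c)}{A_v(t)-1},\qquad\bar Z=\frac1{|L|}\sum_{c\in L}Z_c.$$
Note that $Z_c=0$ if $\chi=c$. Define the posterior probabilities
$$\omega_b=\Pr{}^{u,s}(\chi=b,\ s'>t\mid\mathcal H_t),\qquad\omega=\sum_b\omega_b.$$
For $c\in L$, set
$$\mathcal N_tF(u,s,c)=\mathrm E^{u,s}Z_c,\qquad\mathcal E_tF(u,s,c)=\mathrm E^{u,s}[\bar Z\mid\chi=c]-\mathrm E^{u,s}\bar Z,$$
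$$\mathcal S_tF(u,s,c)=\mathbf 1[\tau\ge H-1]\ \mathrm E^{u,s}\sum_{b\in L\setminus\{c\}}\omega_bR_c^b\,\big(F(u,t,c)-F(u,t,b)\big).$$
Let $\mathcal C$ subtract the average over $L$, and define
$$\mathcal B_t=\mathcal S_t-\mathcal C\mathcal N_t+\mathcal E_t.$$
We write $\mathcal S,\mathcal N,\mathcal E$ for the integrals over $t\in(s,s+H]$.

The averaged integral term of (12) is $(-\mathcal C\mathcal N+\mathcal E)\Phi$. The averaged first term is $\mathcal S\Phi$. Here we replaced the indicator of $\{\chi=b,\ s'>t\}$ by $\omega_b$, which is allowed because $R_c^b$ and $\Phi(u,t,\cdot)$ are functions of $\mathcal H_t$. This proves part 1.

**The crude bound.** The coefficient $\omega_bR_c^b$ equals $e^{-\tau}/|L|$ times the density of $\mu^{bc}$ with respect to the actual law of $\mathcal H_t$. It is therefore symmetric in $b$ and $c$. So the sum defining $\mathcal S_t$ is a weighted graph Laplacian, whose norm is at most twice its largest weighted degree. With $R^{\max}=\max_{b\ne c}R_c^b\le R_u^*(s)$, we get
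$$|\mathcal S_tF(u,s)|\le\frac2{\sqrt{1-a}}\,\mathrm E^{u,s}\big[\omega R^{\max}|F(u,t)|\big].\tag{13}$$
Both $R_u^*(s)$ and $2^{N_u(s,t)}$ have bounded moments. Hölder's inequality thus gives the bound in part 2 for $\mathcal S_t$.

For the other two terms, let $|Z|^2=|L|^{-1}\sum_{c\in L}Z_c^2$. Then
$$|Z|\le CR_u^*(s)\,\mathbf 1[s'>t]\,\frac1k\sum_{v\in\Gamma(u)}|F(v,t)|.$$
Both $|\mathcal C\mathcal N_tF|^2$ and $|\mathcal E_tF|^2$ are at most the average over $b$ of $\mathrm E^{u,s}[\,|Z|\mid\chi=b]^2$. By Hölder's inequality, $\mathrm E^{u,s}[\,|Z|\mid\chi=b]^p\le Cf_b$, where
$$f_b=\mathrm E^{u,s}\Big[\mathbf 1[s'>t]\,\frac1k\sum_{v\in\Gamma(u)}|F(v,t)|^p\ \Big|\ \chi=b\Big].$$
Finally, averaging over $L$, we have $(\operatorname{avg}f_b^{2/p})^{p/2}\le k^{1-p/2}\operatorname{avg}f_b$. This proves part 2.

For part 3, assume that $F$ vanishes at bad pairs. We bound the three operators in turn.

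**The operator $\mathcal N$.** By (G1), the sum of $q_v(c,t)$ over the neighbors $v$ of $u$ with $(v,t)$ good is at most $\alpha$. Also $\mathrm E^{u,s}\big[\mathbf 1[s'>t]R_{u,c}(s,t)\big]=e^{-\tau}$, and $\int_0^\infty e^{\gamma\tau}e^{-\tau}d\tau=1/\beta$. Cauchy–Schwarz gives
$$\mathcal NF(u,s,c)^2\le(1+o(1))\frac\alpha\beta\,\mathrm E^{u,s}\int_s^{s+H}e^{-\gamma\tau}\mathbf 1[s'>t]R_{u,c}(s,t)\sum_{v\in\Gamma(u)}q_v(c,t)F(v,t,c)^2\,dt.$$
Multiply by $e^{-2\gamma s}q_u(c,s)$, sum over $u$ and $c$, integrate over $s$, and apply (1). The condition $s'>t$ selects the ring $s=s_u(t)$. So the coefficient of $e^{-2\gamma t}q_v(c,t)F(v,t,c)^2$ is at most $(1+o(1))\alpha/\beta$ times the sum in (G2). Since $\mathcal C$ is an orthogonal projection,
$$\|\mathcal C\mathcal NF\|\le(1+o(1))\frac\alpha\beta\|F\|.\tag{14}$$

**The operator $\mathcal S$.** We first show that the record $\mathcal H_t$ reveals almost nothing about the clock of $u$:
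$$\mathrm E^{u,s}|\omega-e^{-\tau}|=O(k^{-1/2}).\tag{15}$$

Work under $\mu^\circ$. For $r<r'$, let $R_b^\circ$ be the product of Definition 9 over $(r,r')$, computed with $u$ removed. Let $\bar R(r,r')$ be the average of $R_b^\circ$ over $b\in L_u(r)$. Given the past at time $r$, each $R_b^\circ$ has mean 1 and bounded second moment. For $b\ne b'$ we have $\mathrm ER_b^\circ R_{b'}^\circ\le1$, because $1-q-q'\le(1-q)(1-q')$. Hence $\bar R(r,r')$ has conditional mean 1 and conditional variance $O(1/k)$.

Suppose $u$ rings at the times $s=r_0<\dots<r_m$ before $r_{m+1}=t$. Summing over its hidden colors shows that $\mathcal H_t$ has density $\prod_i\bar R(r_i,r_{i+1})$ with respect to $\mu^\circ$. By telescoping, this product is within $O((m+1)k^{-1/2})$ of 1 in $L^1(\mu^\circ)$. Average over the clock of $u$. The resulting density $Y$ of $\mathcal H_t$ is within $O(k^{-1/2})$ of 1. Bayes' rule gives $\omega=e^{-\tau}\bar R(s,t)/Y$, and (15) follows.

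Since $0\le\omega\le1$, we deduce that $(\mathrm E^{u,s}\omega^4)^{1/4}\le e^{-\tau}+o(1)$.

Changing the color of $u$ changes the size of each list by at most one. So if $(u,t)$ is good, (G3) gives $R^{\max}\le2e^{\alpha H}$. Let $N'=N_u(s,s+1)$, so that $\mathrm E\,4^{N'}=e^3$. By (13) and Hölder's inequality,
$$|\mathcal S_tF(u,s)|^2\le C_a\,e^{2(\alpha-1)H}\,\mathrm E^{u,s}\big[2^{-N'}|F(u,t)|^2\big],$$
where $C_a$ depends only on $a$, provided $k$ is large in terms of $H$.

For fixed $t$, the sum of $2^{-N'}$ over the rings $s\in[t-H,t-H+1]$ of $u$ is at most 2. Also $e^{-2\gamma s}\le e^{2\gamma H}e^{-2\gamma t}$. So (1) gives
$$\|\mathcal SF\|\le\sqrt{2C_a}\,e^{-(\beta-\alpha)H}\|F\|.\tag{16}$$

**The operator $\mathcal E$.** The field $\mathcal EF$ has average zero on each list. We therefore test it against a field $f$ with $\mathcal Cf=f$ and $\|f\|_0\le1$, vanishing after time $T-H$. By (1),
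$$\int_0^Te^{-\gamma s}\sum_u\mathrm E\sum_cq_u(c,s)f(u,s,c)\,\mathcal EF(u,s,c)\,ds=\int_0^Te^{-\gamma t}\sum_v\mathrm E\sum_c\frac{F(v,t,c)W(v,t,c)}{A_v(t)-1}\,dt.$$
Here $W(v,t,c)=\sum_{u\in\Gamma(v)}\xi_uR_{u,c}(s_u,t)$, with $\xi_u=0$ if $s_u<t-H$, and otherwise
$$\xi_u=\kappa(t-s_u)\,e^{\gamma(t-s_u)}\,q_u(c,s_u)\,f(u,s_u,X_{s_u}(u)).$$

Let $\varepsilon_u=\int_{(t-H)_+}^t\mathrm E|f(u,s)|^2ds$. We claim that
$$\mathrm EW(v,t,c)^2\le\frac{CD}{k^2}\sum_{u\in\Gamma(v)}\varepsilon_u.\tag{17}$$
By (1), $\mathrm E[\xi_u^2R_u^*(s_u)^2]\le C\varepsilon_u/k^2$. Expand $W^2$ as a sum over pairs $u,u'\in\Gamma(v)$. Each $u$ is equal or adjacent to at most $D+1$ of the vertices $u'$, so these pairs obey (17).

For a distinct nonadjacent pair, condition on the schedule, and suppose that $s_u<s_{u'}$. Given also the colors chosen up to and including time $s_{u'}$, the product $R_{u,c}(s_{u'},t)R_{u',c}(s_{u'},t)$ has expectation in $[1,1+\zeta]$. Here $1+\zeta=\exp(CN''/k)$, and $N''$ counts the rings at common neighbors of $u$ and $u'$ during $(s_{u'},s_{u'}+H]$. Indeed, such a ring contributes a factor of mean $1/(1-q_w(c))$, and every other ring contributes a factor of mean 1.

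If this expectation is replaced by 1, the pair contributes zero. This is because $f(u',s_{u'},\cdot)$ has average zero, and the other factors are determined by the schedule and the earlier colors. The error in the replacement is at most
$$\mathrm E\big[\xi_u^2R_u^*(s_u)^2\big]^{1/2}\,\mathrm E\big[\xi_{u'}^2\zeta^2\big]^{1/2}\le\frac{CD}{k^3}\sqrt{\varepsilon_u\varepsilon_{u'}}.$$
We used (1) and the fact that, after a given ring, $N''$ is Poisson with mean at most $DH$. Summing over pairs proves (17).

Cauchy–Schwarz and (17) now give
$$\|\mathcal EF\|\le C\sqrt{D/k}\,\|F\|=o(1)\|F\|.\tag{18}$$

Since $\alpha<\beta$, we can choose $H$ so that $\alpha/\beta+\sqrt{2C_a}\,e^{-(\beta-\alpha)H}<1$. Then (14), (16) and (18) prove part 3. $\square$

### 5.3 Proof of Theorem 12

We show that a power $\mathcal B^m$ with $m=O(\ln k)$ contracts all fields, including those supported on bad pairs.

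For a nonnegative $f(v,t)$ determined by the history before $t$, and zero for $t>T$, put
$$\mathcal Kf(u,s)=\mathrm E^{u,s}\int_s^{s+H}2^{-N_u(s,t)}\sum_vM_{uv}f(v,t)\,dt.$$
The columns of $M$ sum to at most 2. The sum of $2^{-N_u(s,t)}$ over the rings $s<t$ of $u$ is also at most 2. So (1) gives
$$\int_0^T\sum_u\mathrm E\,\mathcal Kf(u,s)\,ds\le4\int_0^T\sum_v\mathrm Ef(v,t)\,dt.\tag{19}$$
Applying the same argument repeatedly after time $s$ gives
$$\mathcal K^mf(u,s)\le4^m\,\mathrm E^{u,s}\int_s^{s+mH}\sum_{\operatorname{dist}(u,v)\le m}f(v,t)\,dt.\tag{20}$$

Part 2 of Lemma 11 with $p=2$, Cauchy–Schwarz in $t$, and (19) show that for every real $\theta$,
$$\|\mathcal BF\|_\theta^2\le C\Big(\int_0^He^{-2\theta\tau}d\tau\Big)\|F\|_\theta^2,$$
with $C$ independent of $\theta$. In particular $\|\mathcal B\|\le C_1$ for a constant $C_1\ge1$. Moreover $\|\mathcal B\|_\theta\le1/2$ for a large constant $\theta>0$, which we fix.

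Let $\mathbf 1_{\rm good}$ and $\mathbf 1_{\rm bad}$ denote restriction of a field to good and to bad pairs. We claim that there is $m_0=O(\ln k)$ such that
$$\|\mathcal B^m\mathbf 1_{\rm bad}\|\le1/k\qquad\text{whenever }m_0\le m=O(\ln k).\tag{21}$$

Let $\ell=3\ln k$ and $I_j=[j\ell,(j+1)\ell)$. For $s\in I_j$, the value $\mathcal B^m(\mathbf 1_{\rm bad}F)(u,s)$ depends only on the field at times after $s$. Split the field into a *near* part, on $I_j\cup I_{j+1}$, and a *far* part, at later times.

For the near parts, compare the norms $\|\cdot\|$ and $\|\cdot\|_\theta$ on each set $I_j\cup I_{j+1}$, and sum the squares over $j$. Their total contribution has norm at most $\sqrt2\cdot2^{-m}e^{2(\theta+1)\ell}\|F\|$. This is at most $\|F\|/(2k)$ for all $m\ge m_0$, with a suitable $m_0=O(\ln k)$.

For the far part $F'$, let $\iota$ be the indicator of the bad pairs $(v,t)$ with $s+\ell\le t\le T$. Part 2 of Lemma 11 with $p=3/2$, followed by Hölder's inequality, gives
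$$|\mathcal B^mF'(u,s)|^{3/2}\le(Ck)^m\,\big(\mathcal K^m\iota(u,s)\big)^{1/4}\big(\mathcal K^m|F|^2(u,s)\big)^{3/4}.$$
Apply Lemma 10 to the chain restarted just after time $s$. Then (20) gives $\mathcal K^m\iota(u,s)\le4^m\,mH\,k^{m+1}\exp(-k^{c_0})$. Hence
$$|\mathcal B^mF'(u,s)|^2\le\exp\big(O(\ln^2k)-k^{c_0}/3\big)\,\mathcal K^m|F|^2(u,s).$$
Integrate using (19). The time weights change by a factor of at most $e^{2mH}$. So the far parts also contribute at most $\|F\|/(2k)$, and (21) is proved.

Now expand $\mathcal B^m$ according to its rightmost factor $\mathcal B\mathbf 1_{\rm bad}$:
$$\mathcal B^{m_0+m}=\mathcal B^{m_0}(\mathcal B\mathbf 1_{\rm good})^m+\sum_{j=0}^{m-1}\mathcal B^{m_0+j+1}\mathbf 1_{\rm bad}(\mathcal B\mathbf 1_{\rm good})^{m-1-j}.$$
By (21) and part 3 of Lemma 11, the norm is at most $C_1^{m_0}\rho^m+m/k$. This is at most $1/2$ for some $m=O(\ln k)$. Therefore
$$\sum_{j\ge0}\|\mathcal B^j\|\le2(m_0+m)\,C_1^{m_0+m}\le k^C.$$

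By part 1 of Lemma 11, $\Phi=\mathcal B\Phi+\Phi_{\rm end}$, where $\Phi_{\rm end}$ is the restriction of $\Phi$ to times after $T-H$. By (2), $\|\Phi_{\rm end}\|^2\le e^{-2\gamma(T-H)}\operatorname{Var}g(X_T)$. So $\|\Phi\|^2\le k^Ce^{-2\gamma T}\operatorname{Var}g(X_T)$, which is the theorem. $\square$

## 6. THE CONSTANT IS BEST POSSIBLE

We prove Theorem 3. Like the examples of Mizgerd [14], the proof uses a color imbalance between the two sides of a bipartite graph.

Let $\lambda_*$ be the spectral gap of $-\mathcal L$. Let $\phi(x)=\sum_v\pm\mathbf 1[x(v)=1]$, where the sign is given by the side containing $v$. Then
$$-\mathcal L\phi=\sum_v\pm\psi_v,\qquad\psi_v=\mathbf 1[x(v)=1]-q_v(1).$$
Take expectations under $\pi$. Symmetry between the colors gives $\mathrm Eq_v(1)=1/k$, so
$$\langle\phi,-\mathcal L\phi\rangle_\pi=\sum_v\mathrm E\psi_v^2=(1-O(1/k))\,n/k.$$

If $u\ne v$ are nonadjacent, then $\mathrm E\psi_u\psi_v=0$, because $\psi_u$ does not depend on $x(v)$ and $\Pi_v\psi_v=0$. If they are adjacent, then $\mathrm E\psi_u\psi_v=\mathrm Eq_u(1)q_v(1)$, and their signs are opposite. Hence
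$$\langle\mathcal L\phi,\mathcal L\phi\rangle_\pi\le\frac nk-\sum_v\mathrm E\big[q_v(1)\lambda_v(1)\big].$$

Lemma 7, with $a=1/(1+\delta)$, holds under $\pi$ by letting $t\to\infty$. Also $\mathrm E\big[q_v(1)\mathbf 1[x(v)=1]\big]=O(k^{-2})$. So for any constant $\epsilon_1>0$, each term of the last sum is at least $(\Delta/k-\epsilon_1)/k$. Since $\langle\mathcal L\phi,\mathcal L\phi\rangle_\pi\ge\lambda_*\langle\phi,-\mathcal L\phi\rangle_\pi$, we obtain
$$\lambda_*\le1-\Delta/k+\epsilon_1+o(1).$$
Taking $\epsilon_1$ small compared with $\epsilon\delta$ proves part 1.

For part 2, choose a prime $p\in[\Delta,2\Delta]$. Let $G_0$ be the bipartite graph on two copies of $[\Delta]\times\mathbb Z_p$, in which $(i,y)$ on the left is joined to $(j,z)$ on the right when $y=ij+z$. It is $\Delta$-regular, has no 4-cycles, and has at most $4k^2$ vertices. Let $G$ consist of $N$ disjoint copies of $G_0$.

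Let $f$ be an eigenfunction for the gap $\lambda_*$ of $G_0$, scaled so that $\max|f|=f(x_0)=1$. Let $x$ equal $x_0$ on every copy. In continuous time the copies evolve independently. The sum of $f$ over the copies has mean $Ne^{-\lambda_*t}$ at time $t$, mean 0 under $\pi$, and variance at most $N$ in both cases. By Chebyshev's inequality, $d_x(t)\ge1-8e^{2\lambda_*t}/N$.

If $d_x^*(m)\le1-\eta$, the first inequality of Observation 13 now gives $m\ge\frac n{2\lambda_*}\ln(N\eta/16)$. Part 2 follows from part 1 for $G_0$, since $N\ge n/(4k^2)$. $\square$

## 7. RANDOM GRAPHS

Admissibility allows many short cycles, so our results also apply to fairly dense random graphs.

**COROLLARY 16.** *Fix $\delta,\epsilon\in(0,1)$. Let $d=pn$ satisfy $d/\ln n\to\infty$ and $d\le n^{1-\delta}$, and let $k\ge(1+\delta)d$. With probability $1-o(1)$ as $n\to\infty$, the conclusions of Theorems 1 and 2 hold for $G(n,p)$, with $d$ in place of $\Delta$. In particular, there is cutoff when $k=n^{o(1)}$.*

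**PROOF.** The following hold with high probability. By Chernoff's bound, $\Delta=(1+o(1))d$. If $d\le n^{1/3}$, a union bound shows that no two vertices have seven common neighbors. If $d>n^{1/3}$, Chernoff's bound shows that every pair has $O(d^2/n+\ln n)\le k^{1-\delta/2}$ common neighbors. So $(G,k)$ is $\delta/2$-admissible, and we apply the theorems with $\delta/2$ and $\epsilon/2$. $\square$
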